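# Variational eigenvalues of the graph p-Laplacian and the complexity of p-spectral clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In $p$-spectral clustering, the eigenvectors of the graph Laplacian are replaced by those of the nonlinear $p$-Laplacian. The resulting problems are non-convex and are solved in practice by local methods. Their complexity is classical for $p=1$ and $p=2$, and we address all other exponents. Computing the second eigenvalue is NP-hard for *every* fixed rational $p\neq2$, already on unweighted regular graphs. For approximation there is a threshold at $p=2$. If $p\ge2$, a convex program approximates the $k$-th variational eigenvalue within a factor that depends only on $p$ and $k$. For $k=2$ the factor tends to one as $p\downarrow2$. If $1<p<2$, we obtain the same result with an additional factor $(\log n)^p$. In this range no algorithm finds a solution within a factor independent of $n$, under the Small-Set Expansion Hypothesis and $\mathrm{P}\neq\mathrm{NP}$.

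## 1. Introduction

Spectral clustering partitions a similarity graph with the help of the first eigenvectors of its Laplacian. Bühler and Hein (2009) proposed to use the graph $p$-Laplacian instead, which replaces the squares in the Rayleigh quotient by $p$-th powers. As $p\to1$, the cut obtained from the second eigenvector approaches the optimal Cheeger cut. The higher variational eigenvalues are related to multi-way cuts (Tudisco and Hein, 2018).

These guarantees refer to globally optimal solutions. The available algorithms are descent schemes, nonlinear power methods and optimization on manifolds (Bühler and Hein, 2009; Hein and Bühler, 2010; Luo et al., 2010; Pasadakis et al., 2022), and none of them comes with an approximation ratio. For $k\ge3$ there is a further obstacle. The $k$-th eigenvalue is a min-max over all sets of a given topological index, so it is not clear how to recognize it once it has been found.

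To our knowledge, the complexity of the problem has been determined for only two finite exponents. The case $p=2$ is linear algebra. The case $p=1$ is NP-hard, since the second eigenvalue equals the Cheeger constant (Hein and Bühler, 2010). This leaves open whether the problem is tractable for any other fixed $p$, such as $p=1.9$ or $p=3$, and how well it can be approximated.

We show that exact computation is hard on both sides of $p=2$, while the two sides behave differently under approximation. The algorithms rest on the observation that every set admissible in the min-max carries a well-spread probability distribution. The moments of this distribution are feasible for a convex program.

## 2. Eigenvalues of the p-Laplacian in clustering

A graph consists of a set $V$ of $n\ge2$ vertices, symmetric weights $w_{uv}\ge0$ and masses $m_v>0$. The unnormalized $p$-Laplacian has $m_v=1$, and the normalized one has $m_v$ equal to the degree. Throughout, $p>1$ is a fixed rational number and $r=p/2$. For $x\in\mathbb R^V$ let

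$$R(x)=\sum_{u<v}w_{uv}|x_u-x_v|^p,\qquad S(x)=\sum_v m_v|x_v|^p,\qquad Q(x)=\frac{R(x)}{S(x)}.$$

For a number or Euclidean vector $a$ we write $a^{\langle\gamma\rangle}=|a|^{\gamma-1}a$, with $0^{\langle\gamma\rangle}=0$. For real $a,b$ and $0<\gamma\le1$, concavity gives

$$|a^{\langle\gamma\rangle}-b^{\langle\gamma\rangle}|\le2^{1-\gamma}|a-b|^\gamma.\tag{1}$$

A compact symmetric set $A\subset\{S=1\}$ has *genus at least $k$* if every odd continuous map $A\to\mathbb R^{k-1}$ has a zero. The variational eigenvalues are

$$\lambda_k=\inf_{\operatorname{genus}(A)\ge k}\ \max_{x\in A}Q(x),\qquad k=1,\dots,n.$$

By the Borsuk–Ulam theorem, the unit sphere of a $k$-dimensional subspace is admissible.

**Two-way clustering.** Let $\operatorname{var}_p(x)=\min_cS(x-c\mathbf1)$. We call $x$ *centered* if $\sum_vm_vx_v^{\langle p-1\rangle}=0$, in which case $\operatorname{var}_p(x)=S(x)$. Every set of genus at least two contains a centered vector. Moreover, $Q\le R(x)/\operatorname{var}_p(x)$ on the span of $x$ and $\mathbf 1$. This gives the known formula (Amghibech, 2003; Bühler and Hein, 2009)

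$$\lambda_2=\min_{x\text{ non-constant}}\frac{R(x)}{\operatorname{var}_p(x)}=\min_{x\ne0\text{ centered}}Q(x).\tag{2}$$

For centered $x$, expanding the product yields

$$\sum_{u,v}m_um_v(x_u-x_v)\big(x_u^{\langle p-1\rangle}-x_v^{\langle p-1\rangle}\big)=2\,m(V)\,S(x).\tag{3}$$

**Multi-way clustering.** A system of $k$ soft clusters is a family of non-zero vectors $x^1,\dots,x^k\ge0$ with disjoint supports. Each edge meets at most two supports, so $Q\le2^{p-1}\max_iQ(x^i)$ on their span. In particular,

$$\lambda_k\le2^{p-1}\max_iQ(x^i).\tag{4}$$

Our algorithms return such a system, and hence an explicit subspace that nearly attains the min-max. The eigenvalues defined by the Yang index or the Drábek–Robinson index lie between $\lambda_k$ and the min-max over subspaces (see Zhang, 2021). They are therefore approximated as well.

**Contributions of this paper.** The results are summarized below, where $C$ is an absolute constant.

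| | $1<p<2$ | $p>2$ |
|---|---|---|
| Exact value of $\lambda_2$ | NP-hard | NP-hard |
| Ratio achieved for $\lambda_k$ | $(Ck^3\log n)^p$ | $(Cp^{3/2}k^3)^p$ |
| Constant ratio for problem (2) | hard under Small-Set Expansion | $(1+\varepsilon)\,32^{p/2-1}(p/2)^{2p}$ |

Earlier results do not give these bounds, for the following reasons. First, the monotonicity theorem of Zhang (2021) places the normalized $\lambda_k$ between constant multiples of $\mu_k$ and $\mu_k^{p/2}$, where $\mu_k$ is the linear eigenvalue. These two quantities can differ by a power of $n$. Second, the higher-order Cheeger inequalities of Tudisco and Hein (2018) and the recent isocapacitary inequalities (arXiv:2612.48274) compare $\lambda_k$ with minima over exponentially many families of sets, which does not by itself give an algorithm. Third, metric relaxations lose a factor that grows with $n$. For $k=2$, polylogarithmic ratios are implicit in embedding results such as those of Matoušek (1997) and Naor et al. (2005), and we claim no improvement on them when $p<2$. For multi-way cuts, the closest algorithm is that of Louis and Makarychev (2014).

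We do not claim that the dependence on $k$, $p$ or $\log n$ is optimal. In particular, we leave open whether there is a polynomial-time approximation scheme for $p>2$.

## 3. Convex relaxations of variational eigenvalues

Let $M=\operatorname{diag}(m)$ and

$$\mathcal Z_k=\Big\{Z:\ 0\preceq Z\preceq M^{-1},\ \sum_vm_vZ_{vv}=k\Big\}.$$

We view $Z$ as the Gram matrix of vectors $z_v$ and put

$$s_{uv}=|z_u-z_v|^2,\qquad t_{uv}=|z_u|^2+|z_v|^2.$$

Both are linear in $Z$. The condition $Z\preceq M^{-1}$ is equivalent to

$$\sum_vm_v\langle z_v,e\rangle^2\le1\quad\text{for every unit vector }e.\tag{5}$$

**The case $p\ge2$.** Let $h(s,t)=s^r/t^{r-1}$ for $0\le s\le2t$, with $h(0,0)=0$. This is the perspective of the convex function $s^r$, so it is convex and positively one-homogeneous. Here we use $p\ge 2$. The relaxation is

$$\min_{Z\in\mathcal Z_k}\ F(Z):=\sum_{u<v}w_{uv}\,h(s_{uv},t_{uv}).\tag{6}$$

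It is obtained through the Mazur map $x\mapsto x^{\langle r\rangle}$, which Matoušek (1997) used to compare Poincaré inequalities with different exponents. Its convexity can be seen as a matrix version of the known convexity of $R$ in the variables $x_v^p$ on non-negative vectors (see Brasco and Franzina, 2014).

**The case $1<p<2$.** We add a point $o$ and symmetric variables $D_{uv}\ge0$ on $V\cup\{o\}$, and solve

$$\begin{aligned}\min_{Z\in\mathcal Z_k,\,D}\ &\sum_{u<v}w_{uv}D_{uv}\\ \text{subject to: }\ &D^{1/p}\text{ is a pseudometric},\quad D_{ov}=Z_{vv},\quad s_{uv}\le2D_{uv}\quad(u,v\in V).\end{aligned}\tag{7}$$

The triangle inequalities are convex constraints, because $(a^{1/p}+b^{1/p})^p$ is concave.

**Theorem 1.** *For $p\ge2$ the value of (6) is at most $k\,r^p\lambda_k$. For $1<p<2$ the value of (7) is at most $k\lambda_k$.*

The proof needs two lemmas. The first converts the topological constraint into a semidefinite one. For $x\in\mathbb R^V$ let $z(x)=(x_v^{\langle r\rangle})_{v\in V}$.

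**Lemma 1.** *If $A\subset\{S=1\}$ has genus at least $k$, then there is a random vector $x\in A$ with $k\,\mathbb E[z(x)z(x)^T]\in\mathcal Z_k$.*

**Proof.** The map $\zeta(x)=M^{1/2}z(x)$ is odd and continuous, and $|\zeta(x)|^2=S(x)=1$ on $A$. Let $P\succeq0$ have trace one. Its $k$-th largest eigenvalue is at most $1/k$. By the definition of genus, there is an $x\in A$ for which $\zeta(x)$ is orthogonal to the top $k-1$ eigenvectors of $P$. For this $x$ we have $\zeta(x)^TP\zeta(x)\le1/k$.

Let $\mathcal K$ be the convex hull of $\{\zeta(x)\zeta(x)^T:x\in A\}$, which is compact. The minimax theorem gives

$$\min_{X\in\mathcal K}\max_P\langle P,X\rangle=\max_P\min_{X\in\mathcal K}\langle P,X\rangle\le1/k.$$

Thus some $X\in\mathcal K$ satisfies $X\preceq I/k$. Since $\operatorname{tr}X=1$, we get $kM^{-1/2}XM^{-1/2}\in\mathcal Z_k$. $\square$

**Lemma 2.** *Let $p\ge2$ and let $y,y'$ be Euclidean vectors. Put $z=y^{\langle r\rangle}$, $z'=y'^{\langle r\rangle}$, $s=|z-z'|^2$ and $t=|z|^2+|z'|^2$. Then*

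$$r^{-p}\,h(s,t)\le|y-y'|^p\le8^{r-1}h(s,t).$$

**Proof.** By homogeneity assume $|y|=1\ge|y'|=\sigma$, so that $1\le t\le2$. The map $y\mapsto y^{\langle r\rangle}$ is $r$-Lipschitz on the unit ball. Hence $h(s,t)\le s^r\le r^p|y-y'|^p$.

For the other inequality, let $\tau=\sigma^r$, and let $q\in[0,4]$ be the squared distance between the directions of $y$ and $y'$. Then

$$|y-y'|^2=(1-\sigma)^2+\sigma q,\qquad s=(1-\tau)^2+\tau q.$$

We claim that $|y-y'|^2\le4^{1-1/r}s$. Both sides are affine in $q$, so it suffices to check the endpoints. At $q=0$ we have $1-\sigma\le1-\tau$. At $q=4$ we have $1+\sigma\le2^{1-1/r}(1+\tau)^{1/r}\le2^{1-1/r}(1+\tau)$. Therefore $|y-y'|^p\le4^{r-1}s^r\le8^{r-1}h(s,t)$. $\square$

**Proof of Theorem 1.** Let $A$ have genus at least $k$. Take $x$ from Lemma 1 and set $Z=k\,\mathbb E[z(x)z(x)^T]$. For $p\ge2$, Jensen's inequality and Lemma 2 give

$$F(Z)\le k\,\mathbb E\,F\big(z(x)z(x)^T\big)\le k\,r^p\,\mathbb E\,R(x)\le k\,r^p\max_AQ.$$

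For $p<2$, set $x_o=0$ and $D_{uv}=k\,\mathbb E|x_u-x_v|^p$. Then $D^{1/p}$ is a pseudometric by Minkowski's inequality, and $D_{ov}=Z_{vv}$. Inequality (1) with $\gamma=r$ gives $s_{uv}\le2^{2-p}D_{uv}\le2D_{uv}$. The objective equals $k\,\mathbb E R(x)\le k\max_AQ$.

In both cases the claim follows by taking the infimum over $A$. $\square$

## 4. Rounding of the convex relaxations

If the graph has at least $k$ components, their indicator vectors solve the problem with $\lambda_k=0$. Otherwise, every set of genus at least $k$ contains a vector that is centered on each component. Then $\lambda_k$ is at least inverse exponential in the input size. The ellipsoid method therefore finds, in polynomial time, feasible points that meet the bounds of Theorem 1 up to a factor arbitrarily close to one. We suppress this factor.

**Theorem 2.** *There is a randomized polynomial-time algorithm which, given a graph and $k\le n$, returns with probability at least $1/2$ non-zero vectors $x^1,\dots,x^k\ge0$ with disjoint supports such that*

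$$2^{1-p}\lambda_k\le\max_iQ(x^i)\le\begin{cases}(Cp^{3/2}k^3)^p\,\lambda_k,&p\ge2,\\ (Ck^3\log n)^p\,\lambda_k,&1<p<2.\end{cases}$$

Given $Z\in\mathcal Z_k$, define

$$\rho_v=|z_v|^{1/r},\qquad \nu_v=m_v\rho_v^p,\qquad V_+=\{v:\rho_v>0\},$$

and let $\theta_v=z_v/|z_v|$ for $v\in V_+$. The total $\nu$-mass is $k$. By (5), for every $u\in V_+$ and $\eta\in(0,1)$,

$$\nu\big(\{v\in V_+:\langle\theta_u,\theta_v\rangle^2\ge1-\eta\}\big)\le\frac1{1-\eta}.\tag{8}$$

Both cases use the following form of the localization argument of Lee et al. (2014).

**Lemma 3.** *Suppose that $V_+$ is partitioned into cells of $\nu$-mass at most $1+\frac1{4k}$, and that $a\in[0,1]^{V_+}$ satisfies $\nu(\{a<1\})\le\frac14$. Define*

$$\Delta_{uv}=\begin{cases}|a_u-a_v|&\text{if }u,v\text{ lie in the same cell},\\ a_u+a_v&\text{if they lie in different cells},\\ 0&\text{if one of them is outside }V_+.\end{cases}$$

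*Then one can find non-zero $x^1,\dots,x^k\ge0$ with disjoint supports and*

$$\max_iQ(x^i)\le2\sum_{u<v}w_{uv}\big(|\rho_u-\rho_v|+\min\{\rho_u,\rho_v\}\,\Delta_{uv}\big)^p.$$

**Proof.** Let $x_v=\rho_va_v$ on $V_+$ and $x_v=0$ elsewhere. Call $\sum_{v\in U}m_vx_v^p$ the weight of a set $U$. The total weight is at least $k-\frac14$.

Let each cell of weight at least $\frac12$ form its own group. Merge the other cells greedily into groups of weight in $[\frac12,1)$, leaving a remainder of weight less than $\frac12$. With at most $k-1$ groups, the total weight would be less than $(k-1)(1+\frac1{4k})+\frac12<k-\frac14$. So there are at least $k$ groups. Let $x^1,\dots,x^k$ be the restrictions of $x$ to $k$ of them. Then $S(x^i)\ge\frac12$.

Now let $\rho_u\ge\rho_v$. If $u$ and $v$ share a cell, then $\sum_i|x^i_u-x^i_v|^p\le|x_u-x_v|^p$. Otherwise this sum is at most $(x_u+x_v)^p$. In either case it is at most $(\rho_u-\rho_v+\rho_v\Delta_{uv})^p$. Summing over the edges bounds $\sum_iR(x^i)$ and proves the claim. $\square$

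The lower bound in Theorem 2 is (4). It remains to construct the cells and the vector $a$.

**Proof of Theorem 2 for $p\ge2$.** Solve (6), and set

$$\eta=\frac1{12k},\qquad T=\Big\lceil\frac{\pi}{\sqrt\eta}\ln\frac{10k^2}{\eta}\Big\rceil=O(\sqrt k\log2k),\qquad\delta=\frac1{40kT}.$$

Draw independent standard Gaussian vectors $g_1,\dots,g_T$. Partition $V_+$ according to the sign pattern of $(\langle g_j,\theta_v\rangle)_{j\le T}$, and put

$$a_v=\min\Big\{1,\ \delta^{-1}\min_j|\langle g_j,\theta_v\rangle|\Big\}.$$

*Mass of the cells.* Call $u,v$ far if $\langle\theta_u,\theta_v\rangle<\sqrt{1-\eta}$. Their angle then exceeds $\sqrt\eta$, so they share a cell with probability at most $(1-\sqrt\eta/\pi)^T\le\eta/(10k^2)$. By Markov's inequality, with probability at least $0.9$ the sum of $\nu_u\nu_v$ over all ordered far pairs in a common cell is at most $\eta$. In this event, (8) shows that a cell of mass $b\ge1$ satisfies $b^2\le b/(1-\eta)+\eta$. Hence $b\le1+3\eta=1+\frac1{4k}$.

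*Mass of $\{a<1\}$.* We have $\Pr[a_v<1]\le T\delta=1/(40k)$. Thus $\nu(\{a<1\})\le\frac14$ with probability at least $0.9$.

*Energy.* For all $u,v\in V_+$,

$$\Delta_{uv}\le\delta^{-1}\max_j|\langle g_j,\theta_u-\theta_v\rangle|.$$

Within a cell this is immediate. For different cells, use an index $j$ at which the signs differ. A standard Gaussian has $L_p$-norm at most $\sqrt p$, so $\Delta_{uv}$ has $L_p$-norm at most $\delta^{-1}\sqrt{pT}\,|\theta_u-\theta_v|$.

Let $y_v=\rho_v\theta_v$ on $V_+$ and $y_v=0$ elsewhere, so that $y_v^{\langle r\rangle}=z_v$. Since

$$|y_u-y_v|^2=(\rho_u-\rho_v)^2+\rho_u\rho_v|\theta_u-\theta_v|^2,$$

both $|\rho_u-\rho_v|$ and $\min\{\rho_u,\rho_v\}|\theta_u-\theta_v|$ are at most $|y_u-y_v|$. By Lemma 2 and Markov's inequality, with probability at least $0.9$ the bound in Lemma 3 is at most

$$20\,\big(1+40kT^{3/2}\sqrt p\big)^p\,8^{r-1}F(Z).$$

By Theorem 1 this is at most $(Cp^{3/2}k^3)^p\lambda_k$. The three events hold together with probability at least $0.7$. $\square$

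For $p<2$ we use a standard random partition (Calinescu et al., 2005; Mendel and Naor, 2007, Lemma 3.1). Given a pseudometric on at most $n$ points and $\eta>0$, one can efficiently sample a partition into cells of diameter at most $\eta$ with the following property. For $\delta\le\eta/8$, the ball of radius $\delta$ around a given point fails to lie in one cell with probability at most $16(\delta/\eta)\ln n$.

**Proof of Theorem 2 for $1<p<2$.** Solve (7) and let $d=D^{1/p}$. Then $\rho_v=d(o,v)$, and so $|\rho_u-\rho_v|\le d(u,v)$. On $V_+$ consider the distance-ratio metric

$$j(u,v)=\ln\Big(1+\frac{d(u,v)}{\min\{\rho_u,\rho_v\}}\Big).$$

It satisfies the triangle inequality. Indeed, $\rho_v\le\rho_u+d(u,v)$ implies

$$\Big(1+\frac{d(u,v)}{\rho_u}\Big)\Big(1+\frac{d(v,v')}{\rho_v}\Big)\ge1+\frac{d(u,v')}{\rho_u},$$

and the same holds with $u$ and $v'$ exchanged.

Sample the partition for $j$ with $\eta=1/(20k)$, and put $\delta=\eta/(128k\ln n)$. Let $a_v$ be the minimum of $1$ and $\delta^{-1}$ times the $j$-distance from $v$ to the other cells.

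If $u$ and $v$ share a cell, then $d(u,v)\le2\eta\rho_v$. The constraints of (7) give

$$|z_u-z_v|^2\le2(2\eta)^p|z_v|^2\le4\eta|z_v|^2.$$

Thus $\langle\theta_u,\theta_v\rangle^2\ge1-4\eta$. By (8), every cell has mass at most $1/(1-4\eta)\le1+\frac1{4k}$. Moreover, $\Pr[a_v<1]\le1/(8k)$, so $\nu(\{a<1\})\le\frac14$ with probability at least $1/2$.

Finally, $\Delta_{uv}\le2j(u,v)/\delta$ and $\min\{\rho_u,\rho_v\}\,j(u,v)\le d(u,v)$. Lemma 3 and Theorem 1 give

$$\max_iQ(x^i)\le2(1+2/\delta)^p\sum_{u<v}w_{uv}D_{uv}\le(Ck^3\log n)^p\lambda_k.\qquad\square$$

**The second eigenvalue.** For $k=2$ and $p\ge2$ no partition is needed, and the ratio approaches one as $p\downarrow2$.

**Theorem 3.** *Let $p\ge2$, $\varepsilon\in(0,1)$ and $\alpha_p=32^{r-1}r^{2p}$. In randomized time polynomial in the input size and $1/\varepsilon$, one can find a non-constant $x$ with*

$$R(x)\le(1+\varepsilon)\,\alpha_p\,\lambda_2\operatorname{var}_p(x).$$

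**Proof.** We may assume $\lambda_2>0$. Minimize $F(Z)$ over $Z\succeq0$ subject to $\sum_vm_v|z_v|^2=1$ and $\sum_vm_vz_v=0$.

To bound the value, take a minimizer $x^*$ of (2). Translate it so that $\sum_vm_vz(x^*)_v=0$, which is possible by continuity, and scale it to $S(x^*)=1$. Since $\operatorname{var}_p(x^*)\le S(x^*)$, Lemma 2 shows that the value is at most $r^p\lambda_2$.

Given an optimal $Z$, let $y_v=z_v^{\langle1/r\rangle}$ and $x_v=\langle g,y_v\rangle$ for a standard Gaussian vector $g$. Write $\gamma_p$ for the $p$-th absolute moment of a standard Gaussian. By Lemma 2,

$$\mathbb E\,R(x)\le\gamma_p\,8^{r-1}r^p\lambda_2.$$

Inequality (1) with $\gamma=1/(p-1)$ gives $|a-b|^p\le2^{p-2}(a-b)(a^{\langle p-1\rangle}-b^{\langle p-1\rangle})$. Applying (3) to the centered translate of $x$, we obtain

$$\operatorname{var}_p(x)\ge2^{1-p}\sum_{u,v}\frac{m_um_v}{m(V)}|x_u-x_v|^p.$$

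With the weights $m_um_v/m(V)$, both $s_{uv}$ and $t_{uv}$ sum to $2$. Lemma 2, together with the convexity and homogeneity of $h$, now gives

$$\mathbb E\operatorname{var}_p(x)\ge\gamma_p\,2^{1-p}r^{-p}\,h(2,2)=\gamma_p\,4^{1-r}r^{-p}.$$

Hence $\mathbb E R(x)\le\alpha_p\lambda_2\,\mathbb E\operatorname{var}_p(x)$.

Let $Y=(1+\varepsilon)\operatorname{var}_p(x)-R(x)/(\alpha_p\lambda_2)$. Then $\mathbb EY\ge\varepsilon\gamma_p4^{1-r}r^{-p}$. Also $Y\le2S(x)$, and $\mathbb E\,S(x)^2\le\gamma_{2p}$ by Minkowski's inequality. By Cauchy–Schwarz, $\Pr[Y>0]\ge c_p\varepsilon^2$ for some $c_p>0$. We return the best of $O(\varepsilon^{-2})$ samples. $\square$

## 5. Hardness of exact and approximate computation

In this section, $c>0$ and the constants in $O(\cdot)$ depend only on $p$.

**Exact computation.** On a regular graph, the normalized and unnormalized eigenvalues differ by a factor equal to the degree. The next theorem therefore covers both. In its proof all masses are one.

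**Theorem 4.** *For every rational $p>1$ with $p\ne2$ there is a constant $C_p$ such that it is NP-hard to compute $\lambda_2$ of an unweighted regular graph on $N$ vertices within additive error $N^{-C_p}$.*

We reduce from minimum bisection (Garey et al., 1976). For $p>2$ the reduction passes through the mixed ratio

$$\kappa(\Gamma)=\min_{\beta\text{ non-constant}}\frac{R_\Gamma(\beta)}{\operatorname{var}_2(\beta)^{p/2}},$$

where $\operatorname{var}_2(\beta)=\min_{\xi}\sum_v(\beta_v-\xi)^2$. The first lemma uses heavy edges as a penalty which forces minimizers to be close to balanced sign vectors.

**Lemma 4.** *Let $H$ be an unweighted graph on an even number $n$ of vertices, with minimum bisection width $b$, and let $B=n^7$.*

*(a) If $1<p<2$ and $\Gamma$ is obtained from $H$ by adding weight $B$ to every pair of vertices, then*

$$n\lambda_2(\Gamma)=2^{p-2}n^2B+2^pb+O(n^{-1/2}).$$

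*(b) If $p>2$ and $\Gamma$ is obtained by joining a new vertex to all vertices of $H$ with weight $B$, then*

$$n^{p/2}\kappa(\Gamma)=nB+2^pb+O(n^{-1/2}).$$

**Proof.** For the upper bounds, use the sign vector of an optimal bisection, with value $0$ at the new vertex in (b). For the lower bounds we identify a penalty $P\ge0$ in each case.

(a) Let $y$ be a centered minimizer with $\sum_v|y_v|^p=n$. By (3),

$$n\lambda_2(\Gamma)=2^{p-2}n^2B+B\,P(y)+R_H(y),\qquad P(y)=\sum_{u<v}\psi(y_u,y_v),$$

where

$$\psi(a,a')=|a-a'|^p-2^{p-2}(a-a')\big(a^{\langle p-1\rangle}-a'^{\langle p-1\rangle}\big).$$

Let $\tau\in[0,1]$. Subadditivity of $\tau\mapsto\tau^{p-1}$ gives

$$\psi(1,\tau)\ge(1-2^{p-2})(1-\tau)^p\ge c(1-\tau)^2.$$

Strong concavity of the same function on $[0,1]$ gives

$$\psi(1,-\tau)=2^{p-1}(1+\tau)\Big[\Big(\frac{1+\tau}2\Big)^{p-1}-\frac{1+\tau^{p-1}}2\Big]\ge c(1-\tau)^2.$$

By homogeneity $\psi\ge0$. Since $\|y\|_\infty\ge1$, we also get $P(y)\ge c\,(1-|y_v|/\|y\|_\infty)^2$ for every $v$. As $\min_v|y_v|\le1$, it follows that $|y_v|=1+O(\sqrt{P(y)})$ for all $v$ whenever $P(y)$ is small.

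(b) Normalize a minimizer so that it vanishes at the new vertex and its restriction $y$ to $H$ has $\sum_vy_v^2=n$. With $\sigma=\sum_vy_v$,

$$n^{p/2}\kappa(\Gamma)=\frac{B\sum_v|y_v|^p+R_H(y)}{\big(1-\frac{\sigma^2}{n(n+1)}\big)^{p/2}}\ge nB+B\,P(y)+R_H(y),$$

where

$$P(y)=\frac{\sigma^2}{n+1}+\sum_v\Big(|y_v|^p-1-\frac p2(y_v^2-1)\Big).$$

Here we used $\sum_v|y_v|^p\ge n$ and $(1-t)^{-p/2}\ge1+t$. The function $\tau^p-1-\frac p2(\tau^2-1)$ is positive on $[0,\infty)$ except for a non-degenerate minimum at $\tau=1$, and it grows like $\tau^p$. So it is at least $c(\tau-1)^2$, and again $|y_v|=1+O(\sqrt{P(y)})$.

In both cases the upper bound implies $P(y)\le2^pb/B=O(n^{-5})$. Thus $y$ is within $O(n^{-5/2})$ of a sign vector $\chi$ in every coordinate. The centering in (a), or the bound on $\sigma$ in (b), gives $|\sum_v\chi_v|=O(n^{-3/2})$. For large $n$ the vector $\chi$ is therefore balanced. Hence

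$$R_H(y)\ge R_H(\chi)-O(n^{-1/2})\ge2^pb-O(n^{-1/2}).\qquad\square$$

The second lemma recovers $\kappa$ from an eigenvalue. For $p>2$, a small perturbation of a constant vector costs energy of order $p$, while it can increase the denominator at order two.

**Lemma 5.** *Let $p>2$ and let $\Gamma$ be a connected graph on $n$ vertices with integer weights. Let $G_a$ consist of two copies of $\Gamma$, with all weights multiplied by $a$, in which corresponding vertices are joined by edges of weight one. Put*

$$K=2^{p-1}p(p-1),\qquad s_*=\Big(\frac{K}{p\,a\,\kappa(\Gamma)}\Big)^{2/(p-2)},\qquad\delta=2n^2a^{-1/p}.$$

*If $\delta$ is below a sufficiently small constant, then*

$$2^{p-1}-\lambda_2(G_a)=(1+O(\delta))\,\frac{(1-2/p)\,K s_*}{2n}.$$

**Proof.** Write a vector on $G_a$ as $x=(\beta+\alpha,\beta-\alpha)$ with $\alpha,\beta\in\mathbb R^n$. Then

$$R(x)=2^p\sum_v|\alpha_v|^p+a\big(R_\Gamma(\beta+\alpha)+R_\Gamma(\beta-\alpha)\big).$$

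The choice $\alpha=\mathbf1$, $\beta=0$ shows that $\lambda_2(G_a)\le2^{p-1}$.

Take a minimizer with $\operatorname{var}_p(x)=2n$, so that $R(x)\le2^pn$. Along an edge inside a copy, $x$ changes by at most $2(n/a)^{1/p}$. Its oscillation on each copy is thus at most $\delta$. Translate $x$ so that $\beta_1=0$. Since $\operatorname{var}_p^{1/p}$ is a seminorm, $\big||\alpha_1|-1\big|\le\delta$. After a change of sign, the minimizer lies in the region

$$\|\beta\|_\infty\le2\delta,\qquad\|\alpha-\mathbf1\|_\infty\le2\delta.\tag{9}$$

Consider any $x$ in this region. The function $\xi\mapsto|\alpha_v+\beta_v-\xi|^p+|\alpha_v-\beta_v+\xi|^p$ is convex with minimum at $\beta_v$. So the optimal shift $\xi$ in $\operatorname{var}_p(x)$ satisfies $|\xi|\le2\delta$. For such $\xi$, Taylor's formula shows that this function equals $2\alpha_v^p+(1+O(\delta))\,p(p-1)(\beta_v-\xi)^2$. Consequently, $\operatorname{var}_p(x)=2n(1+O(\delta))$ and

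$$2^{p-1}\operatorname{var}_p(x)-R(x)=(1+O(\delta))\,K\operatorname{var}_2(\beta)-a\big(R_\Gamma(\beta+\alpha)+R_\Gamma(\beta-\alpha)\big).\tag{10}$$

Let $s=\operatorname{var}_2(\beta)$. By convexity, the subtracted term is at least $2aR_\Gamma(\beta)\ge2a\kappa(\Gamma)s^{p/2}$. The function $Ks-2a\kappa(\Gamma)s^{p/2}$ has its maximum $(1-2/p)Ks_*$ at $s=s_*$. Changing $K$ by a factor $1+O(\delta)$ changes this maximum by a factor $1+O(\delta)$. This proves the upper bound on $2^{p-1}-\lambda_2(G_a)$.

For the lower bound, take $\alpha=\mathbf1$, and let $\beta$ attain $\kappa(\Gamma)$ with mean zero and $\operatorname{var}_2(\beta)=s_*$. Connectivity gives $\kappa(\Gamma)\ge n^{-3p/2}$, hence $1/(a\kappa(\Gamma))\le\delta^p$. Thus $\|\beta\|_\infty\le\sqrt{s_*}=O(\delta^{p/(p-2)})$, which is at most $2\delta$ for small $\delta$. So (9) holds, and (10) gives the claim. $\square$

The third lemma removes the weights.

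**Lemma 6.** *Let $\Gamma$ have $n$ vertices and integer weights with sum $W\ge1$. For every $L\ge2W+8$ one can construct an unweighted $(L-1)$-regular graph $\Gamma_L$ on $nL$ vertices such that*

$$0\le\big(2\lambda_2(\Gamma)\big)^{1/p}-\big(L\lambda_2(\Gamma_L)\big)^{1/p}\le O\big((nW^2/L)^{1/p}\big).$$

**Proof.** Replace every vertex by a clique of size $L$, called a block. For each unit of weight on an edge $uv$, delete one edge in block $u$ and one in block $v$, and reconnect the four endpoints by two disjoint edges between the blocks. Choose all deleted edges pairwise disjoint. The resulting graph is $(L-1)$-regular and has $2w_{uv}$ edges between blocks $u$ and $v$. Vectors that are constant on blocks give the first inequality.

Let $x'$ be a minimizer on $\Gamma_L$ with $\operatorname{var}_p(x')=L$. Its energy is $L\lambda_2(\Gamma_L)\le2\lambda_2(\Gamma)\le2^{p+1}W$. Two vertices of a block have at least $L-4$ common neighbors. Hence the oscillation of $x'$ on each block is at most $\omega=O((W/L)^{1/p})$.

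Let $x_v$ be one of the values of $x'$ on block $v$. Minkowski's inequality gives

$$\operatorname{var}_p(x)^{1/p}\ge1-n^{1/p}\omega,\qquad(2R_\Gamma(x))^{1/p}\le(L\lambda_2(\Gamma_L))^{1/p}+2\omega(2W)^{1/p}.$$

Together with $R_\Gamma(x)\ge\lambda_2(\Gamma)\operatorname{var}_p(x)$, this yields the second inequality. $\square$

**Proof of Theorem 4.** For $1<p<2$, Lemma 4(a) determines $b$ from $\lambda_2(\Gamma)$, given to inverse polynomial accuracy.

For $p>2$, Lemma 4(b) determines $b$ from $\kappa(\Gamma)$, given to relative accuracy $O(n^{-9})$. Apply Lemma 5 with a polynomially bounded integer $a$ for which $\delta\le n^{-9}$. Since $\kappa(\Gamma)$ is polynomially bounded, $s_*$ is at least inverse polynomial. Hence $\lambda_2(G_a)$, given to inverse polynomial accuracy, determines $b$.

In both cases the graph has polynomially bounded integer weights. Lemma 6 with polynomially large $L$ completes the reduction. $\square$

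**Approximation for $p<2$.** The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) states that for every $\eta>0$ there is a $\delta>0$ for which the following problem is NP-hard: decide whether some set of relative volume $\delta$ has conductance at most $\eta$, or all such sets have conductance at least $1-\eta$.

Normalize the weights so that $\operatorname{vol}(V)=1$, and let $\Phi(U)=\operatorname{cut}(U)/\operatorname{vol}(U)$. Under the hypothesis, Raghavendra et al. (2012) prove that there is a constant $c_0>0$ such that, for arbitrarily small $\varepsilon>0$, it is NP-hard to distinguish these two cases:

- *Yes:* some $U_0$ with $\operatorname{vol}(U_0)=\frac12$ has $\Phi(U_0)\le\varepsilon$.
- *No:* every $U$ with $\frac1{10}<\operatorname{vol}(U)\le\frac12$ has $\Phi(U)\ge c_0\sqrt\varepsilon$.

We combine this with the Cheeger inequality for the $p$-Laplacian (Amghibech, 2003; Bühler and Hein, 2009) and the usual peeling argument.

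**Theorem 5.** *Let $1<p<2$ and $\alpha\ge1$. Under the Small-Set Expansion Hypothesis, it is NP-hard to find a non-constant $x$ with $R(x)\le\alpha\lambda_2\operatorname{var}_p(x)$ for the normalized $p$-Laplacian of a weighted graph with loops.*

**Proof.** We first recall how to round a vector $x$ with $R(x)\le q\operatorname{var}_p(x)$. Subtract a weighted median from $x$. The positive or the negative part, call it $y$, is non-zero and satisfies $R(y)\le qS(y)$. Its support has at most half of the total mass. By Hölder's inequality,

$$\sum_{u<v}w_{uv}|y_u^p-y_v^p|\le p\,R(y)^{1/p}S(y)^{1-1/p}\le p\,q^{1/p}\sum_vm_vy_v^p.$$

The first and last sums are the integrals over $t>0$ of the cut and the volume of $\{y^p>t\}$. Optimal thresholding (Bühler et al., 2013) therefore gives a non-empty level set whose ratio of cut to volume is at most $2q^{1/p}$.

Now suppose that an algorithm as in the theorem exists, and consider a Yes instance. Start with $U=V$. As long as $\operatorname{vol}(V\setminus U)\le\frac15$, run the algorithm on the graph induced on $U$, with loops added to preserve the degrees. Round its output and delete the resulting set from $U$.

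In each round, $U\cap U_0$ and $U\setminus U_0$ have volume at least $\frac3{10}$. The indicator vector of $U\cap U_0$ then shows that the induced graph has

$$\lambda_2\le\frac{\varepsilon/2}{\frac3{10}\,2^{1-p}}\le4\varepsilon.$$

Hence every deleted set has, within $U$, a ratio of cut to volume at most $2(4\alpha\varepsilon)^{1/p}$. At termination, $V\setminus U$ has volume in $(\frac15,\frac35]$ and cut at most $\frac65(4\alpha\varepsilon)^{1/p}$. The smaller side of this cut has volume in $(\frac15,\frac12]$ and conductance at most $6(4\alpha\varepsilon)^{1/p}$.

Since $1/p>1/2$, this is less than $c_0\sqrt\varepsilon$ for small $\varepsilon$. A No instance contains no such set, so the procedure distinguishes the two cases. $\square$

The span of two disjointly supported non-zero vectors always contains a non-zero centered vector. Theorem 5 thus shows, under the same hypothesis, that the dependence on $n$ in Theorem 2 cannot be removed for any $p<2$, even when $k=2$.
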